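# The Sample Complexity of Off-Policy Evaluation in Decoupled POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tennenholtz, Mannor and Shalit introduced the Decoupled POMDP to make confounded off-policy evaluation easier when the observed state space is large and the hidden one is small. We determine how much data the model requires. With $S$ observed states and transition probabilities of order $1/S$, their identification formula needs on the order of $S^2$ trajectories before its matrices can be filled in. Under a quantitative form of their hypothesis, we show that the minimax sample complexity is $\Theta(S^{3/2}\sqrt{\log S})$. It is $\Theta(S^{3/2})$ when the index set in that hypothesis is known. The lower bounds need only one hidden bit, and the upper bounds cover all history-dependent policies with polynomial dependence on the horizon. The saving comes from two features of the model that identification does not need. We prove that without either of them, the exponent 2 cannot be improved.

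## 1 Introduction

Off-policy evaluation (OPE) estimates the value of one policy from trajectories logged by another. If the logging agent acted on information missing from the log, the data are confounded and standard estimators are biased. Tennenholtz, Mannor and Shalit (2020), henceforth TMS, showed that the value can still be identified when consecutive observations give two noisy views of the hidden state.

Their first formula inverts large matrices, so they also proposed the *Decoupled POMDP*. Its state has an observed part $z$ and a hidden part $u$, and the hidden part emits a separate observation $o$. Their Theorem 2 identifies the value using matrices whose size is the number of hidden states. TMS argue that this makes estimation easier, but give no finite-sample bound.

Although each matrix is small, there is one for every observed state, and each of its columns conditions on two consecutive observed states. A given column therefore receives about one trajectory in $S^2$. Our main finding is that **a policy can be evaluated when almost all of these matrices have received no data, down to a sample size of order $S^{3/2}$ and no further.**

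Section 2 sets up the problem. Section 3 gives the estimator (Theorem 1), and Section 4 gives matching lower bounds (Theorem 2). Section 5 explains the saving. In the TMS hypothesis, the emission matrix $Q$ of the observation $o$ and the index set $J$ of informative previous states are both common to all observed states. Theorem 3 shows that both forms of sharing are necessary. For a binary hidden state, a fixed horizon and a fixed small accuracy $\varepsilon$, the results are as follows.

| Emission matrix $Q$ | Index set $J$ | Trajectories needed |
|---|---|---|
| known | not used | $O(S\log S)$ |
| common, unknown | common, known | $\Theta(S^{3/2})$ |
| common, unknown | common, unknown (as in TMS) | $\Theta(S^{3/2}\sqrt{\log S})$ |
| common, unknown | varies with $z$, unknown | $\Omega(S^2)$ and $O(S^2\log S)$ |
| varies with $z$, unknown | common, known | $\Omega(S^{2-1/d})$ and $O(S^2\log S)$, where $d\to\infty$ as $\varepsilon\to0$ |

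Two examples illustrate the difference between a common and a varying emission matrix.

**A laboratory marker:** A patient's chart takes many values, and the physician also acts on an unrecorded condition. A marker for that condition is later measured from stored samples. If the assay has the same error rates for every chart, then $Q$ is common, even if those rates are unknown.

**A self-report:** A tutor adapts to a student's unrecorded motivation, and a confidential survey serves as its proxy. If students with different records answer with different candor, then $Q$ varies with $z$. The value is identified in both examples, but in the worst case the second needs nearly $\sqrt S$ times as much data.

Our analysis combines effect restoration from causal inference (Kuroki and Pearl 2014) with collision arguments from distribution testing. Section 6 attributes each ingredient.

## 2 Preliminaries

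### 2.1 Decoupled POMDPs

The observed states $\mathcal Z$, hidden states $\mathcal U$, observations $\mathcal O$ and actions $\mathcal A$ are finite, with $|\mathcal Z|=S$, $|\mathcal U|=k$ and $|\mathcal O|=q$. An episode begins with a draw of $(z_{-1},z_0,u_0)$. At each time $t=0,\dots,L$:

1. the observation $o_t\sim Q(\cdot,u_t)$ is emitted;
2. an action $a_t$ is chosen, earning $r_t=r(u_t,z_t,a_t)\in[0,1]$;
3. the state moves to $(z_{t+1},u_{t+1})\sim P(\cdot\mid z_t,u_t,a_t)$.

Each draw depends on the past only through its stated arguments. The discount factor is $\gamma\in(0,1)$. We write $H=L+1$ and $\Gamma=\sum_{t=1}^L\gamma^t$.

### 2.2 Policy Evaluation

The behavior policy draws $a_t\sim\pi_b^{(t)}(\cdot\mid u_t,z_t)$ and induces the law $P^b$. The evaluation policy draws $a_t\sim\pi_e^{(t)}(\cdot\mid\tau,z_t,o_t)$, where $\tau=(z_0,o_0,a_0,\dots,z_{t-1},o_{t-1},a_{t-1})$. Its value is $v(\pi_e)=\mathbb E^e\sum_{t=0}^L\gamma^tr_t$.

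The data are $n$ independent trajectories $(z_{-1},(z_t,o_t,a_t,r_t)_{0\le t\le L})$ from $P^b$. An estimator knows $\pi_e$, $\gamma$, the sizes of the spaces and the parameters of the assumptions below. It does not know the environment or $\pi_b$.

> *The sample complexity $n^\star(\varepsilon)$ of a class of instances is the least $n$ for which some estimator is within $\varepsilon$ of $v(\pi_e)$ with probability at least $2/3$, on every instance in the class and for every $\pi_e$.*

### 2.3 Vector Notations

We treat $Q$ as a $q\times k$ matrix with pseudoinverse $Q^+$. Norms are Euclidean or spectral, and $\sigma_k$ is the $k$-th largest singular value. For $J\subseteq\mathcal Z$, let $M_t^J(z,a)$ be the $q\times|J|$ matrix with entries
$$P^b(o_t=o\mid z_{t-1}=x,\ z_t=z,\ a_t=a),\qquad o\in\mathcal O,\ x\in J .$$

The letter $c$ denotes positive absolute constants. The letter $C$ denotes quantities bounded by a fixed polynomial in $k,q,|\mathcal A|,H$ and the parameter $\kappa\ge1$ below. Both may change from line to line.

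## 3 Policy Evaluation for Decoupled POMDPs

Theorem 2 of TMS assumes that for each $t$ there is a set $J$ of $k$ states such that, for all $z$ and $a$, a $k\times k$ submatrix of $M_t^J(z,a)$ is invertible. It also assumes that $z_{t-1}$ and $u_{t+1}$ are independent given $(z_{t+1},a_t,u_t)$. Our upper bounds do not use this second condition, and all our hard instances satisfy it.

A finite-sample bound needs a quantitative form of invertibility. Fix $m\ge k$ and a known family $\mathcal J$ of $m$-element subsets of $\mathcal Z$.

**Assumption 1 (Conditioning).** For every $t$ there is $J_t\in\mathcal J$ such that $\sigma_k(M_t^{J_t}(z,a))\ge\sqrt m/\kappa$ for all $z,a$.

The TMS setting is $m=k$, with $\mathcal J$ containing all $k$-element sets. There the assumption holds whenever the inverses in their formula have norm at most $\kappa/\sqrt k$. A known index set corresponds to $|\mathcal J|=1$. Larger $m$ means that more previous states are informative.

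**Assumption 2 (Coverage).** For all $t,x,z,z',u,a$:

- (a) $P^b(z_t=z,a_t=a)\ge 1/(\kappa S)$ and $P^b(u_t=u\mid z_t=z,a_t=a)\ge1/\kappa$.
- (b) $P^b(z_{t-1}=x,z_t=z,a_t=a)$ is at most $\kappa/S^2$, and is at least $1/(\kappa S^2)$ if $x\in J_t$.
- (c) $P(z_0=z)\le\kappa/S$ and $P(z'\mid z,u,a)\le\kappa/S$.

This holds when the initial, transition and behavior probabilities are within constant factors of uniform.

**Theorem 1 (Upper Bound).** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1/2]$. For every $\pi_e$, there is an estimator that is within $\varepsilon$ of $v(\pi_e)$ with probability at least $1-\delta$ whenever $n\ge C\,n_0(\varepsilon,\delta)$, where*
$$n_0(\varepsilon,\delta)=\frac{S^{3/2}}{\sqrt m\,\varepsilon}\sqrt{\log\frac{|\mathcal J|}{\varepsilon\delta}}+\frac{S}{\varepsilon^2}\log\frac{S}{\varepsilon\delta}.$$
*If $Q$ is known, the first term can be dropped.*

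*Proof.* In Appendix A.1. ∎

The estimator works backwards in time. At each step it seeks a *bridge function*: a function of $o_t$ whose mean given the hidden state equals the value-to-go. Each guess for $Q$ yields a candidate bridge at all observed states, using about $S\log S$ trajectories and ignoring $z_{t-1}$.

The previous state is used only to reject bad guesses. Two trajectories *collide* if they share $(z_{t-1},z_t,a_t)$. A collision gives a product of two independent measurements, whose mean can be made proportional to the error of a guess. Because $Q$ is common, collisions at different states all test the same guess. There are about $mn^2/S^3$ collisions with $z_{t-1}\in J_t$, which explains the first term of $n_0$.

The estimator never recovers $Q$, which need not be identified. It must also control exponentially many histories with very few collisions. For this, each rival guess nominates, at each state, the history on which it expects the tested guess to fail most. Only nominated histories are tested.

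When $m=S$, Theorem 1 gives $O(S\log S)$ at fixed accuracy. So if the previous states are informative on average, a Decoupled POMDP has nearly linear sample complexity, as a fully observed model does.

## 4 Lower Bounds for Decoupled POMDPs

Throughout this section, $k=q=|\mathcal A|=2$, $\kappa\ge23$, $L\ge1$, and $S=4N$ for an integer $N\ge2$. The class consists of all instances satisfying Assumptions 1 and 2.

**Theorem 2 (Lower Bound).** *Let $\varepsilon\le\Gamma/105$.*

*(i) If $|\mathcal J|=1$ and $m$ is even, with $2\le m\le S$, then*
$$n^\star(\varepsilon)\ge\frac cH\left(\frac{\Gamma S^{3/2}}{\sqrt m\,\varepsilon}+\frac{\Gamma^2S}{m\,\varepsilon^2}\right).$$

*(ii) If $m=2$, $\mathcal J$ contains all pairs, and $N\ge6^4$, then $n^\star(\varepsilon)\ge cS^{3/2}\sqrt{\log S}/H$.*

*Proof.* In Appendix A.2. ∎

Theorems 1 and 2 together give the exact order.

**Corollary 1.** *Let $m=2$, and fix $L,\gamma,\kappa$ and $\varepsilon\le\min\{1/2,\Gamma/105\}$. Then $n^\star(\varepsilon)=\Theta(S^{3/2})$ if the index set is known, and $n^\star(\varepsilon)=\Theta(S^{3/2}\sqrt{\log S})$ if it is only known to exist.*

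For $m=2$ the dependence on $\varepsilon$ also matches. Up to logarithmic factors, $n^\star(\varepsilon)$ has order $S^{3/2}/\varepsilon+S/\varepsilon^2$.

### 4.1 The Hard Instances

All our lower bounds use one family. An observed state is $z=(s,w,y)$, consisting of a *site* $s\in[N]$, a *coin* $w\in\{\pm1\}$ and an *outcome* $y\in\{\pm1\}$. The variables $u,o,a$ also lie in $\{\pm1\}$. The reward is $(1-y)/2$, and $\pi_e$ always plays $+1$.

The parameters are numbers $\beta_s\in[1/16,1/9]$ and a function $\xi:[N]^2\to\{-1,0,1\}$. Put $\alpha_s=\sqrt{\beta_s}\in[1/4,1/3]$. At each step the next site $s'$ and coin $w'$ are uniform. The other variables are drawn with independent noise and conditional means
$$\mathbb E\,o=\frac{u}{8\alpha_s},\qquad \mathbb E^b a=\alpha_su,\qquad \mathbb E\,y'=\frac{\alpha_su}{1+\alpha_sua},\qquad \mathbb E\,u'=\alpha_{s'}\,w\,\xi(s,s'). \tag{1}$$
The states $z_{-1},z_0$ are independent and uniform, and $u_0$ follows the last rule in (1). When all $\beta_s$ are equal, this is a time-homogeneous Decoupled POMDP.

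Increasing $\beta$ strengthens the confounding and weakens the observation $o$ by the same factor. The value changes, but the joint law of $(o,a,y')$ does not. Only correlations with the previous coin reveal the change, and these carry the unknown sign $\xi(s,s')$. With random signs, a transition between two sites says nothing about $\beta$ until it has been seen twice.

## 5 Sharing Across States and its Necessity

Neither a common $Q$ nor a common $J$ is needed for identification. Later proximal models, such as that of R. Miao, Qi and Zhang (2022), allow the law of the proxy to depend on the observed state. We consider two relaxations, keeping the inequalities in Assumptions 1 and 2:

- *Varying index sets:* $J_t\in\mathcal J$ may depend on $(z,a)$.
- *Varying emissions:* $o_t\sim Q_{z_t}(\cdot,u_t)$, with a separate matrix for each observed state.

**Theorem 3 (Evaluation without Sharing).** *Parts (i) and (ii) use the conventions of Section 4.*

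*(i) Allow varying index sets only. Let $m=2$, let $\mathcal J$ contain all pairs, and let $\varepsilon\le\Gamma/105$. Then $n^\star(\varepsilon)\ge cS^2/H$.*

*(ii) Allow varying emissions only. Let $|\mathcal J|=1$ and let $m\le S$ be even. For every integer $d\ge1$, every $\varepsilon\le\Gamma\cdot115^{-9d}/4$, and all $S$ large enough in terms of $d$,*
$$n^\star(\varepsilon)\ge\frac{c\,S^{2-1/d}}{H\sqrt m}.$$

*(iii) Allow both, with arbitrary $k,q,|\mathcal A|$. The conclusion of Theorem 1 holds whenever*
$$n\ge \frac{C\,S^2}{\sqrt m\,\varepsilon^2}\log\frac{S|\mathcal J|}{\delta}.$$

*Proof.* In Appendix A.3. ∎

For a known index set of any size, a common emission matrix is therefore worth a factor of essentially $\sqrt S$ at small fixed accuracy. Even when $m=S$, varying emissions raise the sample complexity from nearly $S$ to nearly $S^{3/2}$.

## 6 Related Work

**Confounded POMDPs:** TMS built on the proxy identification of W. Miao, Geng and Tchetgen Tchetgen (2018). Nair and Jiang (2021) weakened the rank conditions. Bennett and Kallus (2021), Shi et al. (2022) and R. Miao, Qi and Zhang (2022) developed bridge-function estimators, and our backward recursion follows theirs. Hong, Qi and Xu (2024) and Kuang et al. (2025) proved further finite-sample upper bounds. We know of no earlier minimax rate for Decoupled POMDPs, nor of an earlier guarantee with $o(S^2)$ trajectories under the TMS hypothesis.

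**Lower Bounds for OPE:** Zhang and Jiang (2025), Jajoo (2026) and Luo et al. (2026) prove bounds exponential in the horizon for unconfounded POMDPs with history-dependent policies. Ours have a different cause. They hold at $L=1$, with a memoryless logger and a constant evaluation policy.

**Causal Inference with Many Strata:** The closest minimax result is due to Zeng et al. (2024). Without hidden confounding, they show that estimating a treatment effect over $S$ strata takes between order $S/\log S$ and order $S$ samples. They also show that homogeneous effects reduce this to order $\sqrt S$. Our bounds show that hidden confounding makes the cost polynomially larger than $S$. Here the homogeneous object is the measurement mechanism, while effects vary freely. Multiplying independent samples from one cell is the device behind double sampling (Baird 1995) and jackknife instrumental variables (Angrist, Imbens and Krueger 1999; Bibaut, Kallus and Lal 2024).

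**Techniques:** Deconfounding with a known $Q$ is effect restoration (Kuroki and Pearl 2014). Selection by pairwise tests follows Devroye and Lugosi (2001) and, in reinforcement learning, Xie and Jiang (2021). Collision statistics and random-sign priors are standard in distribution testing (Paninski 2008). Charging divergence to repeated samples also appears in arXiv:2612.22753. Moment-matching priors come from functional estimation (Lepski, Nemirovski and Spokoiny 1999; Wu and Yang 2016).

## 7 Conclusion and Future Work

The data requirement of the Decoupled POMDP formula can be lowered from $S^2$ to $S^{3/2}\sqrt{\log S}$, and no estimator does better. The improvement requires both the emission matrix and the index set to be common across observed states.

Three questions remain. Our upper bounds assume well-spread transitions, and other transition structures may have other rates. We have not optimized the polynomial dependence on $H$, $k$ and $\kappa$. Finally, the estimator enumerates a grid and all histories, so its running time is exponential in $kq$ and $L$. We do not know whether the same sample complexity can be attained efficiently in these parameters.

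## Appendix A: Main Results

### A.1 Proof of Theorem 1

The proof rests on a one-step lemma, proved in Appendix B. Put $G=2Hk\kappa$. Let $\zeta_t=(r_t,z_{t+1},o_{t+1})$ for $t<L$, and let $\zeta_L=r_L$.

Fix $t$ and $a$. A *target family* consists of known functions $Y_{\tau,z}(o,\zeta)$, indexed by histories $\tau$ of length $t$ and states $z$, with $|Y_{\tau,z}|\le1+|\mathcal A|G$. Its latent means are the vectors $\mu_{\tau,z}\in\mathbb R^k$ given by
$$\mu_{\tau,z}(u)=\mathbb E^b[Y_{\tau,z}(o_t,\zeta_t)\mid z_t=z,a_t=a,u_t=u].$$
Here $\tau$ is only an index. We never condition on it.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\eta,\delta\in(0,1/2]$, and suppose all entries of the latent means lie in $[-2H,2H]$. From $Cn_0(\eta,\delta)$ trajectories one can compute vectors $g_{\tau,z}\in[-G,G]^q$ such that, with probability at least $1-\delta$,*
$$\frac1S\sum_z\max_\tau\|\mu_{\tau,z}-Q^\top g_{\tau,z}\|\le C\eta. \tag{2}$$
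*If $Q$ is known, the first term of $n_0$ can be dropped.*

Define the Bellman operator
$$(\mathcal B_tF)(\tau,z,u)=\sum_{o,a}Q(o,u)\,\pi_e^{(t)}(a\mid\tau,z,o)\Big[r(u,z,a)+\gamma\sum_{z',u'}P(z',u'\mid z,u,a)F\big((\tau,z,o,a),z',u'\big)\Big].$$
Let $V_{L+1}=0$ and $V_t=\mathcal B_tV_{t+1}$. Then $0\le V_t\le H-t$ and $v(\pi_e)=\mathbb E\,V_0(\emptyset,z_0,u_0)$.

Set $g_{L+1}=0$. For $t=L,\dots,0$ and each action $a$, apply Lemma 1 with fresh trajectories and failure probability $\delta/(2H|\mathcal A|)$ to
$$Y^a_{\tau,z}\big(o,(r,z',o')\big)=\pi_e^{(t)}(a\mid\tau,z,o)\big[r+\gamma g_{t+1}\big((\tau,z,o,a),z',o'\big)\big].$$
Call the output $g^a_{\tau,z}$, and put
$$g_t(\tau,z,o)=\sum_ag^a_{\tau,z}(o),\qquad \hat V_t(\tau,z,u)=\sum_oQ(o,u)g_t(\tau,z,o).$$
The function $\hat V_t$ is used only in the analysis. Since $|g_t|\le|\mathcal A|G$, each $Y^a$ is a target family, conditionally on the data already used.

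Given $(z_t,a_t,u_t)$, the observation $o_t$ has law $Q(\cdot,u_t)$ and is independent of $\zeta_t$. Hence the latent mean $\mu^a$ of $Y^a$ is the term for action $a$ in $\mathcal B_t\hat V_{t+1}$.

Define
$$\mathrm{err}_t=\sup_{\tau,\nu}\sum_{z,u}\nu(z,u)\,|\hat V_t-V_t|(\tau,z,u),$$
where $\nu$ ranges over probability laws whose $z$-marginal is at most $\kappa/S$ everywhere. By Assumption 2(c), every transition law is such a $\nu$. So, pointwise,
$$|\mathcal B_t\hat V_{t+1}-V_t|\le \mathrm{err}_{t+1}\qquad\text{and}\qquad|\mu^a|\le H+\mathrm{err}_{t+1}.$$
If $\mathrm{err}_{t+1}\le1$, Lemma 1 applies. On its success events,
$$\mathrm{err}_t\le \mathrm{err}_{t+1}+\sum_a\frac\kappa S\sum_z\max_\tau\|\mu^a_{\tau,z}-Q^\top g^a_{\tau,z}\|\le \mathrm{err}_{t+1}+C\eta .$$

Choose $\eta=\varepsilon/(2CH)$ with this $C$. Starting from $\mathrm{err}_{L+1}=0$, induction gives $\mathrm{err}_0\le\varepsilon/2$ with probability at least $1-\delta/2$. The initial law is also an admissible $\nu$, so
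$$|\mathbb E\,g_0(\emptyset,z_0,o_0)-v(\pi_e)|\le\varepsilon/2 .$$
Output the average of $g_0(\emptyset,z_0,o_0)$ over $C\varepsilon^{-2}\log(1/\delta)$ fresh trajectories. By Hoeffding's inequality, it is within $\varepsilon/2$ of its mean with probability at least $1-\delta/2$. In total at most $Cn_0(\varepsilon,\delta)$ trajectories are used. ∎

### A.2 Proof of Theorem 2

In the family (1), the $n$ trajectories contain $T=nH$ *edges*, one for each trajectory and each $t=0,\dots,L$. An edge has *source* $s_{t-1}$, *target* $s_t$, *cell* $(s_{t-1},s_t)$ and *mark* $(w_{t-1},o_t,a_t,y_{t+1})$. It is *crowded* if another edge has the same cell.

We reveal $y_{L+1}$ to the estimator, which can only help it. The data then consist of the sites, the marks, and independent fair bits that carry no information. The sites are i.i.d. uniform under all parameters. The next lemma is proved in Appendix B.

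**Lemma 2.** *The family (1) has the following properties.*

*(a) Given the sites, the marks are independent. In cell $(j,s)$ their law is $p_{\beta_s,\xi(j,s)}$, where*
$$p_{\beta,\xi}(w,o,a,y)=\frac1{16}\Big[1+\frac{o(a+y)}8+\xi w\Big(\frac o8+\beta(a+y)\Big)\Big].$$
*Moreover, $\mathrm{KL}(p_{\beta,\xi}\|p_{\beta',\xi})\le5(\beta-\beta')^2$.*

*(b) With $\varphi(\beta)=\beta/(1-\beta)$,*
$$v(\pi_e)=\frac{1+\Gamma}2+\frac\Gamma{2N}\sum_s\varphi(\beta_s).$$

*(c) Suppose the index set used at each state with site $s$ is a union of $m/2$ pairs $\{(j,+1,y),(j,-1,y)\}$ with $\xi(j,s)\neq0$. Then the inequalities in Assumptions 1 and 2 hold with $\kappa=23$. The conditional independence assumed by TMS also holds.*

*(d) The number $X_j$ of crowded edges with source $j$ satisfies $\mathbb EX_j\le\min\{T^2/N^3,\ T/N\}$.*

We compare two priors, with $\beta_s\equiv\beta=1/16$ and $\beta_s\equiv\beta'=1/16+5\varepsilon/\Gamma$. The bound on $\varepsilon$ gives $\beta'\le1/9$. Since $\varphi'\ge1$, the two values differ by at least $5\varepsilon/2$, whatever $\xi$ is. A successful estimator therefore forces total variation distance at least $1/3$ between the two laws of the data.

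**Part (i).** After relabeling states, the known set $J$ is a union of $m/2$ pairs as in Lemma 2(c). Their sites form a set $I$ of size $\lceil m/4\rceil\le m/2$. Under both priors, let the $\xi(j,s)$ be independent uniform signs for $j\in I$, and let them be zero otherwise.

Given the sites, different cells are independent. A cell with source outside $I$ has the same law under both priors. So does a cell with a single edge, because
$$\tfrac12(p_{\beta,1}+p_{\beta,-1})=p_{\beta,0},$$
which does not depend on $\beta$. In every other cell, convexity bounds the KL divergence by $5(\beta-\beta')^2$ per edge. Thus
$$\mathrm{KL}\le5(\beta-\beta')^2\sum_{j\in I}\mathbb EX_j\le\frac{125\,\varepsilon^2}{\Gamma^2}\cdot\frac m2\cdot\min\Big\{\frac{T^2}{N^3},\frac TN\Big\}.$$
Pinsker's inequality requires $\mathrm{KL}\ge2/9$. Each term of the minimum gives one term of the claimed bound.

**Part (ii).** Now take $I=\{j\}$ with $j$ uniform on $[N]$, and draw the signs as before. Let $P_0$ be the law of the data when $\xi\equiv0$. It does not depend on $\beta$, and we use it only as a reference measure.

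Write $p_{\beta,\xi}=p_{\beta,0}(1+\xi\psi)$. Then $\mathbb E_0\psi=0$ and $|\psi|\le(1/8+2/9)/(3/4)<1$. A cell with a random sign and $i$ edges has likelihood ratio
$$\frac12\sum_{\xi=\pm1}\prod_{l=1}^i(1+\xi\psi_l), \tag{3}$$
where $\psi_l$ is $\psi$ evaluated at the $l$-th mark. This equals $1$ if $i\le1$. By Jensen's inequality, its second moment under $P_0$ is at most $(1+\mathbb E_0\psi^2)^i\le2^i$.

Condition on the sites, and let $\mathcal L_j$ be the product of (3) over the cells with source $j$. Under $P_0$ the $\mathcal L_j$ are independent, have mean one, and satisfy $\mathbb E_0\mathcal L_j^2\le2^{X_j}$.

Call $j$ *heavy* if $X_j>\frac12\log_2N$. Bounding heavy terms in $L^1$ and the others in $L^2$ gives
$$\frac12\,\mathbb E_0\Big|\frac1N\sum_j(\mathcal L_j-1)\Big|\le\frac{\#\{\text{heavy }j\}}N+\frac12N^{-1/4}.$$
Now average over the sites, apply Markov's inequality with Lemma 2(d), and use the triangle inequality for the two priors:
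$$\frac13\le\frac{4T^2}{N^3\log_2N}+N^{-1/4}.$$
Since $N\ge6^4$, we get $T^2\ge N^3\log_2N/24$. ∎

### A.3 Proof of Theorem 3

**Part (i).** Use $\beta,\beta'$ and $P_0$ from A.2. Independently for each target $s$, choose a source $j(s)$ uniformly from $[N]\setminus\{s\}$. Give the cell $(j(s),s)$ a uniform sign, and set $\xi=0$ elsewhere. By Lemma 2(c), these instances belong to the class.

Let $\lambda=T/N^2$. We may assume $\lambda\le1$, since otherwise the bound holds. Let $n_{js}$ be the number of edges in cell $(j,s)$. Given the sites, the marks at different targets are independent. By (3), the $\chi^2$ divergence from $P_0$ at target $s$ is at most
$$\frac1{(N-1)^2}\sum_{j\ne s}2^{n_{js}}\mathbf 1\{n_{js}\ge2\}.$$

Two consecutive edges of a trajectory cannot both lie in a cell $(j,s)$ with $j\ne s$. Pairwise nonconsecutive edges have independent cells. Hence $\mathbb E\binom{n_{js}}i\le\lambda^i/i!$. Since $2^l\mathbf 1\{l\ge2\}\le4\sum_{i\ge2}\binom li$ for all $l\ge 0$, each summand has expectation at most $4(e^\lambda-1-\lambda)\le4\lambda^2$.

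The KL divergence is at most the $\chi^2$ divergence and adds over targets. So each prior gives a law within KL divergence $4\lambda^2N/(N-1)\le8\lambda^2$ of $P_0$. By Pinsker's inequality, the two laws are within total variation $4\lambda$ of each other. Thus $\lambda\ge1/12$, that is, $T\ge S^2/192$.

**Part (ii).** Draw $\xi$ as in Theorem 2(i). Put $K=9d$, $h=1/(21K)$ and $b_i=1/16+ih$ for $0\le i\le K$. All the $b_i$ lie in $[1/16,1/9]$.

Let $\nu_0$ put mass $2^{1-K}\binom Ki$ on $b_i$ for even $i$, and let $\nu_1$ do the same for odd $i$. The $K$-th finite difference annihilates polynomials of degree less than $K$, so $\nu_0$ and $\nu_1$ give these the same mean. On the other hand,
$$|\mathbb E_{\nu_0}\varphi-\mathbb E_{\nu_1}\varphi|=\frac{2^{1-K}K!\,h^K}{\prod_{i=0}^K(1-b_i)}\ge2(42e)^{-K}\ge2\cdot115^{-K}.$$

Draw the $\beta_s$ i.i.d. from $\nu_0$ under one prior and from $\nu_1$ under the other. Let $\varepsilon_d=\Gamma\cdot115^{-K}/4$. By Lemma 2(b), the prior means of the value differ by at least $4\varepsilon_d$. For $N$ large in terms of $d$, Chebyshev's inequality shows that the value is at distance less than $\varepsilon_d$ from its prior mean with probability at least $23/24$. Thresholding a successful estimator at the midpoint then identifies each prior with probability at least $5/8$. So the total variation distance is at least $1/4$.

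Given the sites, the marks at different targets are independent. Average the probability of the marks at target $s$ over the signs. By Lemma 2(a), the result is a polynomial in $\beta_s$. Its degree is at most the number of crowded edges from $I$ to $s$. The two conditional laws are therefore identical unless some target receives at least $9d$ such edges.

Suppose that $s$ does. A cell with $i\ge2$ edges contains $\lfloor i/2\rfloor\ge i/3$ disjoint pairs. So there are $3d$ disjoint pairs of edges, each pair lying in one cell of $I\times\{s\}$. Call an edge in cell $(s,s)$ a *loop*, and put $\lambda=\sqrt{|I|}\,T/N^2$. One of two events occurs.

- Some $d$ of the pairs contain no loop. No two of their $2d$ edges are consecutive, since the later one would be a loop. By a union bound, this event has probability at most $(T^2|I|/N^4)^d=\lambda^{2d}$.
- There are at least $2d$ loops. Then $d$ of them occur at times of the same parity, so no two of these are consecutive. This event has probability at most $(T/N^2)^d\le\lambda^d$.

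Hence $1/4\le N(\lambda^{2d}+\lambda^d)$, which implies $\lambda\ge(8N)^{-1/d}$. Therefore $T\ge S^{2-1/d}/(32\sqrt m)$.

**Part (iii).** The following replacement for Lemma 1 is proved in Appendix B.

**Lemma 3.** *With varying emissions and index sets, the conclusion (2) of Lemma 1 holds with $Q_z$ in place of $Q$, using $CS^2\log(S|\mathcal J|/\delta)/(\sqrt m\,\eta^2)$ trajectories.*

The argument of A.1 applies unchanged, with $Q_z$ in the definitions of $\mathcal B_t$ and $\hat V_t$. ∎

## Appendix B: Auxiliary Lemmas

### B.1 Proof of Lemma 1

We write $O(\eta)$ for a quantity of norm at most $C\eta$. Let $J=J_t$. A trajectory belongs to *group* $(x,z)$ if $(z_{t-1},z_t,a_t)=(x,z,a)$. Let $p_{x,z}\in\mathbb R^k$ be the law of $u_t$ in this group. Groups of probability zero are ignored.

Given $(z_t,a_t,u_t)$, the variables $z_{t-1}$, $o_t$ and $\zeta_t$ are independent, and $o_t\sim Q(\cdot,u_t)$. In particular $M_t^J(z,a)=Q\,[p_{x,z}]_{x\in J}$. The two factors have norms at most $\sqrt k$ and $\sqrt m$. So Assumption 1 gives
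$$\sigma_k(Q)\ge\frac1\kappa,\qquad\sum_{x\in J}p_{x,z}p_{x,z}^\top\succeq\frac{m}{k\kappa^2}I_k. \tag{4}$$

The same independence gives a product identity. Let $(o,\zeta)$ and $\tilde o$ come from two independent trajectories in group $(x,z)$. For all $g,f\in\mathbb R^q$,
$$\mathbb E\big[(Y_{\tau,z}(o,\zeta)-g(o))\,f(\tilde o)\big]=\langle\mu_{\tau,z}-Q^\top g,\ p_{x,z}\rangle\,\langle Q^\top f,\ p_{x,z}\rangle. \tag{5}$$

**Step 1: Guesses.** Let $\Theta$ be the set of pairs
$$\theta=(Q_\theta,W_\theta)\in[0,1]^{q\times k}\times[-\kappa,\kappa]^{k\times q}$$
whose entries are integer multiples of $\eta$. Then $\log|\Theta|\le C\log(1/\eta)$. By (4), $Q^+Q=I_k$ and the entries of $Q^+$ lie in $[-\kappa,\kappa]$. Rounding $(Q,Q^+)$ toward zero gives a guess $\theta^\circ\in\Theta$ with
$$Q_{\theta^\circ}=Q+O(\eta),\qquad W_{\theta^\circ}Q=I_k+O(\eta).$$

**Step 2: One bridge per guess.** Take a first batch of $CS\eta^{-2}\log(S/\delta)$ trajectories. Let $\hat{\mathbb E}_z$ denote the average over those with $(z_t,a_t)=(z,a)$, set to zero if there are none. Define
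$$\hat\mu^\theta_{\tau,z}(u)=\operatorname{clip}_{[-2H,2H]}\left(\sum_oQ_\theta(o,u)\,\frac{\hat{\mathbb E}_z[W_\theta(u,o_t)\,Y_{\tau,z}(o,\zeta_t)]}{\max\{\hat{\mathbb E}_z[W_\theta(u,o_t)],\ 1/\kappa\}}\right), \tag{6}$$
and let $g^\theta_{\tau,z}=W_\theta^\top\hat\mu^\theta_{\tau,z}\in[-G,G]^q$. In (6), the first argument of $Y_{\tau,z}$ is the summation variable $o$, not the logged $o_t$.

For any function $F$, conditional independence and $Q^+Q=I_k$ give
$$\mathbb E^b[Q^+(u,o_t)F(\zeta_t)\mid z,a]=P^b(u\mid z,a)\ \mathbb E^b[F(\zeta_t)\mid z,a,u].$$
Since $P^b(u\mid z,a)\ge1/\kappa$, formula (6) returns exactly $\mu_{\tau,z}$ when evaluated with $(Q,Q^+)$ and true expectations.

By Assumption 2(a) and a Chernoff bound, with probability at least $1-\delta/4$ every $z$ receives at least a $1/(2\kappa S)$ fraction of the batch. There are at most $(Sq|\mathcal A|)^L$ histories. Hoeffding's inequality and a union bound then show that, with a further failure probability $\delta/4$, all averages in (6) for $\theta^\circ$ are within $\eta$ of their means.

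Condition on such a batch. The denominator in (6) is at least $1/\kappa$, so
$$\hat\mu^{\theta^\circ}_{\tau,z}=\mu_{\tau,z}+O(\eta)\qquad\text{for all }\tau,z .$$
Define the true residual of a guess $\theta$, and the residual predicted for it by a rival $\theta'$:
$$\Delta^\theta_{\tau,z}=\mu_{\tau,z}-Q^\top g^\theta_{\tau,z},\qquad\hat\Delta^{\theta,\theta'}_{\tau,z}=\hat\mu^{\theta'}_{\tau,z}-Q_{\theta'}^\top g^\theta_{\tau,z}.$$
Put $\rho_z(\theta)=\max_\tau\|\Delta^\theta_{\tau,z}\|$, which is at most $C$. Then, for all $\theta,\tau,z$,
$$\rho_z(\theta^\circ)\le C\eta,\qquad\hat\Delta^{\theta,\theta^\circ}_{\tau,z}=\Delta^\theta_{\tau,z}+O(\eta). \tag{7}$$
If $Q$ is known, output $g^{\theta^\circ}$ and stop.

**Step 3: Nominated histories.** Fix an ordered pair $(\theta,\theta')$. For each $z$, let $\tau_z$ maximize $\|\hat\Delta^{\theta,\theta'}_{\tau,z}\|$. Let $e_z$ be the unit vector in the direction of $\hat\Delta^{\theta,\theta'}_{\tau_z,z}$, or any unit vector if this is zero. Put $f_z=W_{\theta'}^\top e_z$. These choices use only the first batch.

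The *score* of a pair of trajectories in group $(x,z)$ is
$$\big(Y_{\tau_z,z}(o,\zeta)-g^\theta_{\tau_z,z}(o)\big)f_z(\tilde o).$$
Its absolute value is at most $C$. By (5) and (7):

- If $\theta=\theta^\circ$, the mean score is $O(\eta)$, for every rival and every group.
- If $\theta'=\theta^\circ$, then $\Delta^\theta_{\tau_z,z}=\rho_z(\theta)e_z+O(\eta)$ and $Q^\top f_z=e_z+O(\eta)$. The mean score is therefore $\rho_z(\theta)\langle e_z,p_{x,z}\rangle^2+O(\eta)$.

**Step 4: Collisions.** Put
$$\ell=\log\frac{8|\Theta|^2|\mathcal J|}\delta,\qquad\Lambda=\frac{\ell}{\eta^2},\qquad R=\Big\lceil\frac\Lambda{mS}\Big\rceil,\qquad\lambda=\sqrt{\frac\Lambda{RmS}}\le1 .$$
Run $R$ independent rounds, each with a Poisson number of fresh trajectories of mean $\lambda S^2$. The expected total is
$$R\lambda S^2\le S^{3/2}\sqrt{\Lambda/m}+S\Lambda/m\le Cn_0(\eta,\delta),$$
where the last step uses $\log|\mathcal J|\le m\log S$. The total exceeds twice its mean plus $\log(4/\delta)$ with probability at most $\delta/4$. In that case we output zero and count a failure. Below we analyze the rounds without this truncation.

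In each round, keep the first two trajectories of every group that has at least two. By Poisson splitting, the groups are independent. Let $\omega_{x,z}$ be the probability that group $(x,z)$ yields a pair. Assumption 2(b) gives
$$\omega_{x,z}\le\kappa^2\lambda^2\ \text{ for all }x,\qquad\omega_{x,z}\ge\frac{\lambda^2}{6\kappa^2}\ \text{ for }x\in J. \tag{8}$$

For $J'\in\mathcal J$, let $D(\theta,\theta',J')$ be the sum of the scores of all retained pairs with $x\in J'$. It is a sum of independent terms, one for each round and group. Each term is bounded by $C$, and their second moments sum to at most $CRmS\lambda^2=C\Lambda$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$,
$$|D-\mathbb ED|\le C(\sqrt{\Lambda\ell}+\ell)\le C\eta\Lambda\qquad\text{for all }(\theta,\theta',J'). \tag{9}$$

**Step 5: Selection.** Let $\hat\theta$ minimize $\max_{\theta',J'}D(\theta,\theta',J')$, and output $g^{\hat\theta}$. The first case of Step 3, together with (8) and (9), gives
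$$D(\hat\theta,\theta^\circ,J)\le\max_{\theta',J'}D(\theta^\circ,\theta',J')\le C\eta\Lambda .$$
The second case, together with (4), (8) and (9), gives for every $\theta$
$$D(\theta,\theta^\circ,J)\ge R\sum_z\rho_z(\theta)\sum_{x\in J}\omega_{x,z}\langle e_z,p_{x,z}\rangle^2-C\eta\Lambda\ \ge\ \frac\Lambda{6k\kappa^4}\cdot\frac1S\sum_z\rho_z(\theta)-C\eta\Lambda .$$
Taking $\theta=\hat\theta$ proves (2). The four failure probabilities sum to at most $\delta$. ∎

### B.2 Proof of Lemma 2

(a) Given the sites, the variables $(w_{t-1},u_t,o_t,a_t,y_{t+1})$ of different edges are generated from disjoint sources of randomness. So the marks are independent.

Fix an edge and write $\alpha=\alpha_{s_t}$. By (1),
$$P^b(a,y\mid u)=\frac{1+\alpha ua}2\cdot\frac12\Big(1+\frac{\alpha uy}{1+\alpha ua}\Big)=\frac{1+\alpha u(a+y)}4 .$$
Multiply this by $P(o\mid u)=\frac12(1+\frac{uo}{8\alpha})$, average over $u$, which has mean $\alpha w\xi$, and multiply by $P(w)=\frac12$. The result is $p_{\beta,\xi}$.

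Every atom has mass at least $(1-\frac14-\frac18-\frac29)/16\ge1/40$. Changing $\beta$ to $\beta'$ moves at most eight atoms, each by $|\beta-\beta'|/8$. Hence
$$\mathrm{KL}\le\chi^2\le40\cdot8\cdot(\beta-\beta')^2/64=5(\beta-\beta')^2 .$$

(b) Averaging over $w_{t-1}$ shows that $u_t$ is uniform given $s_t$. Under $\pi_e$, therefore,
$$\mathbb E^e[y_{t+1}\mid s_t=s]=\frac12\Big(\frac{\alpha_s}{1+\alpha_s}-\frac{\alpha_s}{1-\alpha_s}\Big)=-\varphi(\beta_s).$$
Since $\mathbb Ey_0=0$, summing the discounted rewards gives the formula.

(c) Given everything generated before it, each observed state has probability in $[\frac1{2S},\frac3{2S}]$. Likewise each hidden state and each action has probability in $[\frac13,\frac23]$. It follows that
$$P^b(z,a)\ge\frac1{6S},\qquad P^b(u\mid z,a)\ge\frac15,\qquad\frac1{12S^2}\le P^b(x,z,a)\le\frac3{2S^2}.$$
This proves Assumption 2.

For Assumption 1, fix an action $a$ and a state with site $s$, and write $\alpha=\alpha_s$. The two previous states in a pair give $u_t$ the means $\alpha$ and $-\alpha$, in some order. After conditioning on $a_t=a$, these become $0$ and $2\alpha a/(1+\alpha^2)$. The latter has absolute value at least $8/17$.

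The two posterior vectors thus form a matrix with determinant at least $4/17$ in absolute value and norm at most $\sqrt2$. Its smaller singular value has square at least $8/289$. Summing Gram matrices over the $m/2$ pairs shows that the matrix of all $m$ posteriors has $\sigma_2\ge2\sqrt m/17$. The emission matrix has singular values $1$ and $1/(8\alpha)\ge3/8$. Therefore
$$\sigma_2(M_t^J(z,a))\ge3\sqrt m/68\ge\sqrt m/23 .$$

Finally, $w_t$ is a fair coin independent of $(z_{t-1},s_t,u_t,a_t,z_{t+1})$. So $u_{t+1}$ is uniform given $(z_{t-1},z_{t+1},a_t,u_t)$, which implies the independence assumed by TMS.

(d) The expected number of edges with source $j$ is $T/N$. Two nonconsecutive edges share a cell with source $j$ with probability $N^{-3}$. Two consecutive edges do so exactly when all three of their sites equal $j$, which also has probability $N^{-3}$. Summing over ordered pairs of edges gives $\mathbb EX_j\le T^2/N^3$. ∎

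### B.3 Proof of Lemma 3

Facts (4), (5) and (8) hold at each $z$, with its own matrix $Q_z$ and its own index set. Collect pairs as in Step 4 of B.1, now with
$$\ell=C\log\frac{S|\mathcal J|}\delta,\qquad\Lambda=\frac\ell{\eta^2},\qquad R=\Big\lceil\frac\Lambda m\Big\rceil,\qquad\lambda=\sqrt{\frac\Lambda{Rm}} .$$
The expected number of trajectories is $R\lambda S^2\le2S^2\Lambda/\sqrt m$. We truncate the total as before.

For $g\in[-G,G]^q$, let $D_{\tau,z,J'}(g)\in\mathbb R^q$ be the sum of $(Y_{\tau,z}(o,\zeta)-g(o))\mathbf 1_{\tilde o}$ over the retained pairs in groups $(x,z)$ with $x\in J'$. Here $\mathbf 1_{\tilde o}$ is a standard basis vector. By (5),
$$\mathbb ED_{\tau,z,J'}(g)=R\,Q_z\Big(\sum_{x\in J'}\omega_{x,z}\,p_{x,z}p_{x,z}^\top\Big)(\mu_{\tau,z}-Q_z^\top g).$$

The statistic is affine in $g$ and has $q+q^2$ scalar coefficients. Apply Bernstein's inequality to each coefficient, with a union bound over $(\tau,z,J')$. With probability at least $1-\delta/2$, we have $\|D-\mathbb ED\|\le C\eta\Lambda$ for all $\tau,z,J'$ and all $g\in[-G,G]^q$.

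Let $g_{\tau,z}$ minimize $\max_{J'}\|D_{\tau,z,J'}(g)\|$ over $[-G,G]^q$. The vector $(Q_z^+)^\top\mu_{\tau,z}$ lies in this box and makes every mean zero. So the minimum is at most $C\eta\Lambda$.

For the true index set $J$ at $z$, (4) and (8) now give
$$\frac\Lambda{6k\kappa^5}\,\|\mu_{\tau,z}-Q_z^\top g_{\tau,z}\|\le\big\|(\mathbb ED_{\tau,z,J})(g_{\tau,z})\big\|\le C\eta\Lambda .$$
This holds for all $\tau$ and $z$, which proves the lemma. ∎
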